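\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Model}
\newcommand{\E}{\textup{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bY}{\overline{\mathbf{Y}}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Op}{\widetilde O_p}
\newcommand{\ave}{\operatorname*{ave}_{t,s}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\square$}
\newcommand{\rf}{\par\smallskip\noindent\hangindent=15pt\hangafter=1 }

\begin{document}
\title{\bf Long Lags Remove the Smoothness Barrier to Efficient Dimension Reduction in Time Series}
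\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sufficient dimension reduction replaces $p$ lags of a time series by $d$ linear combinations. In regression with an unknown design, their span cannot be estimated at the root-$N$ rate unless the smoothness $\beta$ of the model is at least $d/4$. We show that autoregressions escape this barrier, and that their rate improves with the lag order. We introduce an effective dimension $d_*$, which measures how the time series central mean subspace intersects its own time shifts. An explicit Fourier estimator is asymptotically normal and efficient when $d_*<4\beta$, and otherwise has error $N^{-4\beta/(4\beta+d_*)}$ up to logarithms. Outside an algebraic set of subspaces, $d_*=O(d^2/p)$. For these subspaces, when the past acts only through the indices, Lipschitz continuity suffices for efficient estimation of any number of indices once $p\ge d(d+1)/2$. For $d<p\le4d/3$, a matching lower bound shows that the minimax exponent is exactly $\min\{1/2,\,4\beta/(4\beta+2d-p)\}$. No Gaussian or linearity condition is imposed on the lags. The upper bounds extend to heteroscedastic errors and to the central variance subspace of an observed innovation series.
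\end{abstract}

\section{Introduction}

Nonlinear time series models describe features that linear models miss (Tong, 1990; Fan and Yao, 2003), but an unknown function of the lag vector $\Y_{t-1}=(y_{t-1},\dots,y_{t-p})^T$ can be estimated only slowly when $p$ is large. Sufficient dimension reduction (SDR) looks for $d<p$ linear combinations of the lags that determine the conditional mean. The basic question is when their span can be estimated from $N$ observations at the parametric rate, and with the smallest possible variance.

SDR originates in regression (Li, 1991; Cook and Li, 2002), where the parametric rate has been reached in three ways. The first is to know or restrict the law of the predictors, as in inverse regression, the Gaussian version of the Fourier method of Zhu and Zeng (2006), and the recent work of Yuan et al.\ (2023) and Xu et al.\ (2026). The second is to keep $d$ small. With a twice differentiable link, Hristache et al.\ (2001) obtain the root-$N$ rate for $d\le3$, and Dalalyan et al.\ (2008) obtain it up to logarithms for $d\le4$. The third is to assume more smoothness as $d$ grows, as in the semiparametric approach of Ma and Zhu (2014). Some restriction is necessary. If the link and the design density have $\beta\le d/4$ derivatives, no estimator beats the rate $N^{-4\beta/(4\beta+d)}$ familiar from other functionals (Bickel and Ritov, 1988; Robins et al., 2009); see Theorem \ref{th:low}(b).

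For time series, Xia et al.\ (2002) allowed mixing observations. Park et al.\ (2009) defined the time series central mean subspace (TS-CMS) and estimated it consistently, and Park and Samadi (2014, 2020) did the same for the central variance subspace (TS-CVS). Samadi and De Alwis (2023) proposed explicit Fourier estimators of both. Their root-$N$ theory is stated either for a Gaussian lag vector or for a kernel estimate of its score, with bandwidth conditions that call for smoothness of order above $p+2$. In this literature serial dependence is a difficulty to be controlled, and the regression rate is the goal.

In this paper we show that autoregressions admit faster rates than regressions. The regression rate holds with $d$ replaced by an effective dimension $d_*\le d$. For almost every subspace, $d_*$ initially drops by one with each additional lag, and it tends to zero as $p$ grows. The initial gain is minimax optimal. For large $p$ the smoothness barrier disappears, and an estimator that involves no numerical optimization is efficient for Lipschitz links, whatever the value of $d$.

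The reason is that an autoregression generates its own design. The density of a block of lags is a product of transition densities, each of which varies only along one coordinate and a time shift of the central subspace. A high frequency can reach the index only if enough of these factors oscillate together, and every oscillating factor is small. The frequencies that cause bias therefore fill a set of much smaller volume than a ball.

Several of our tools are borrowed. That a product of ridge functions has little Fourier mass in transversal directions is a theme of Christ et al.\ (2005). Our frequency set is a variant of the hyperbolic cross (D\~ung et al., 2018). Schick and Wefelmeyer (2007) used the convolution structure of linear processes to obtain root-$N$ density estimators. Density weighting and pairwise differencing come from Powell et al.\ (1989) and Honor\'e and Powell (2005), and regularized moment weighting from Carrasco and Florens (2000). We also use Le Cam's device of rounding a preliminary estimator. To our knowledge, the effective dimension, the frequency concentration theorem and the resulting dependence of the rate on $p$ are new.

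Section 2 describes the model and defines $d_*$. Section 3 develops the Fourier method, and Section 4 gives its asymptotic properties and the lower bounds. Section 5 summarizes the algorithm, Section 6 works out two examples, and Section 7 concludes. The Appendix contains all proofs.

\section{The Central Mean Subspace and Its Effective Dimension}

Let $\{y_t\}$ be strictly stationary, with $\cF_t=\sigma(y_s:s\le t)$. We consider the model
\begin{equation}\label{model}
y_t=g(u_t)+x_t,\qquad u_t=\eta^T\Y_{t-1},\qquad \E[x_t\mid\cF_{t-1}]=0,
\end{equation}
where $g$ is unknown and $\eta$ is a $p\times d$ matrix of rank $d<p$ with column space $\cS$. Choose $d$ lags $\Y^{(1)}_{t-1}$ at which the rows of $\eta$ are independent, and let $V_t$ collect the other $p-d$. After a change of basis, $\eta=\eta(\theta)$, where
\[
u_t(\vartheta)=\eta(\vartheta)^T\Y_{t-1}=\Y_{t-1}^{(1)}+\vartheta^TV_t,\qquad\vartheta\in\R^{(p-d)\times d}.
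\]
We identify $\vartheta$ with its vectorization, and write
\[
m(\Y_{t-1})=g(u_t),\qquad\sigma_t^2=\E[x_t^2\mid\cF_{t-1}],\qquad G_t=\textup{vec}\{V_t\nabla g(u_t)^T\}.
\]

Fix $\beta\ge1$ and an integer $q\ge0$, the memory of the errors. Put $\bar p=3p+q$ and $\bY_{t-1}=(y_{t-1},\dots,y_{t-\bar p})^T$. The sample is $y_{1-\bar p},\dots,y_N$. The series takes values in $\cO=\R$ or $\cO=(0,\infty)$, and $\cO_R$ denotes $[-R,R]$ or $[1/R,R]$, respectively. We write $C^\beta$ for the H\"older class, with $\beta=1$ meaning Lipschitz continuity. The following are assumed for some constant $C_0$.
\begin{itemize}
\item[(A1)] Given $\cF_{t-1}$, $y_t$ has a density of the form $Q(y_t,u_t,y_{t-1},u_{t-1},\dots,y_{t-q},u_{t-q})$. For every $R\ge2$, the $C^\beta$ norms of $g$ and $Q$ are at most $R^{C_0}$ on the set where each $y$ argument lies in $\cO_R$ and each $u$ argument has norm at most $R$.
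\item[(A2)] The absolute regularity coefficient at lag $k$ is at most $C_0e^{-k/C_0}$. Moreover, $\sigma_t^2\ge1/C_0$ and $\E[x_t^6\mid\cF_{t-1}]\le(2+|\bY_{t-1}|)^{C_0}$.
\item[(A3)] No $c\ne0$ satisfies $c^T\nabla g(u_t)=0$ almost surely, and $\E[|G_t|^2/\sigma_t^2]<\infty$.
\end{itemize}
Condition (A3) says that no index is redundant, so that $\cS$ is the TS-CMS. When $q=0$, the past affects the conditional law only through $u_t$. No density has to be bounded away from zero.

\begin{Definition}\label{def:dstar}
Pad the columns of $\eta(\vartheta)$ with zeros so that they lie in $\R^{2p}$. Let $e_1,\dots,e_{2p}$ be the standard basis, put $e_i=0$ for $i>2p$, and define the shift $L$ by $Le_i=e_{i+1}$. For $1\le j\le2p$ let
\[
B_j(\vartheta)=\big(e_j,\,L^j\eta(\vartheta),\,\dots,\,e_{j+q},\,L^{j+q}\eta(\vartheta)\big),\qquad B_j=B_j(\theta).
\]
For $J\subset\{1,\dots,2p\}$, let $\cV_J$ be the column space of $B_J=(B_j)_{j\in J}$. The effective dimension of $\cS$ is
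\[
d_*=\max_J\frac{2\dim(\cS\cap\cV_J)}{1+|J|}.
\]
\end{Definition}
The columns of $B_j$ are the directions in which the transition density at time $t-j$ can vary. Always $d_*\le d$, with equality for $\cS=\textup{span}(e_1,\dots,e_d)$. Most subspaces overlap their shifts much less.

\begin{Prop}\label{pr:gen}
There is an open set $\cG$ of values of $\theta$, whose complement is a proper algebraic set, on which $d_*$ is constant and
\begin{itemize}
\item[(a)] $d_*\le2d(d+1)(q+1)/(p+2)$;
\item[(b)] if $q=0$, then $2d-p\le d_*\le\max\{2d-p,\,2d/3\}$.
\end{itemize}
\end{Prop}

\section{Fourier Estimation of the TS-CMS and TS-CVS}

Put $\ell=\lceil\log N\rceil$. We write $x\lesssim y$ if $x\le C\ell^Cy$ for a constant $C$, and $X=\Op(y)$ if $|X|\lesssim y$ with probability tending to one. The numbers $p,d,q,\beta$ are fixed and $N$ is large.

\subsection{Estimating Equations for the Central Mean Subspace}

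For each integer $R\ge2$, take a smooth cutoff $0\le w_R\le1$ that equals one on $\cO_R$, vanishes outside $\cO_{2R}$, and has $C^\beta$ norm polynomial in $R$. A \emph{test function} is a product
\[
a(\bY_{t-1})=\prod_{i=1}^{\bar p}w_R(y_{t-i})\cos(\kappa_iy_{t-i}+\pi_i),\qquad\kappa_i\in\mathbb Q,\quad\pi_i\in\{0,\pi/2\}.
\]
List all test functions so that the $k$th has $R\le k+1$ and $|\kappa_i|\le k+1$. We use the first $\ell$ of them, and abbreviate $a_t=a(\bY_{t-1})$.

For a function $a$ of $\bY_{t-1}$, let $\rho_a$ and $f_a^\vartheta$ be the densities of the signed measures $\E[a_t1\{\Y_{t-1}\in\cdot\}]$ and $\E[a_t1\{u_t(\vartheta)\in\cdot\}]$, and put $f_a=f_a^\theta$. The Fourier transform of $f_a^\vartheta$ is $\widehat{f_a^\vartheta}(\omega)=\E[a_t\exp\{i\omega^Tu_t(\vartheta)\}]$.

\begin{Definition}
For a vector $\n=(n_1,\dots,n_{2p})$ of nonnegative integers, put $|\n|=\sum_jn_j$ and $n_0=\max_jn_j$. Call $\n$ admissible at accuracy $\tau$ if $2^{-\beta(n_0+|\n|)}\ge\tau$. The frequency set is
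\[
\Omega(\vartheta,\tau)=\bigcup_{\n\ \textup{admissible}}\Big\{\omega\in\R^d:\ \eta(\vartheta)\omega=\sum_{j=1}^{2p}B_j(\vartheta)\zeta_j\ \text{ for some }|\zeta_j|\le\ell\,2^{n_j}\Big\}.
\]
\end{Definition}
Call a function \emph{regular} if its $C^\beta$ norm is $\lesssim1$ and it vanishes outside a centered ball of radius $\lesssim1$. The next theorem is the source of the improvement over regression.

\begin{theorem}\label{th:freq}
Assume (A1). Let $a$ be one of the first $\ell$ test functions, let $1/N\le\tau\le1$ and $|\vartheta-\theta|\le\tau^{1/2}$, and write $\Omega=\Omega(\vartheta,\tau)$.
\begin{itemize}
\item[(a)] The functions $\rho_a,\rho_{ma},f_a^\vartheta,f_{ma}^\vartheta$ are regular. The last two are Lipschitz in $\vartheta$ with constant $\lesssim1$.
\item[(b)] $\Omega$ contains the centered ball of radius $\tau^{-1/\{\beta(2p+1)\}}$, and $\textup{vol}(\Omega)\lesssim\tau^{-d_*/(2\beta)}$.
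\item[(c)] Every regular $H$ on $\R^d$ satisfies $\int_{\Omega^c}|\widehat H(\omega)|\,|\widehat{f_a^\vartheta}(\omega)|\,d\omega\lesssim\tau$.
\end{itemize}
\end{theorem}
For two arbitrary regular functions, the bound in (c) would require volume of order $\tau^{-d/(2\beta)}$.

Let $\ave$ denote the average over $1\le t,s\le N$ with $|t-s|>\ell^2$. Let $K(v)=(2\pi)^{-d}\int_\Omega e^{i\omega^Tv}d\omega$, which is real and even. For each ordered pair $(a,b)$ of the first $\ell$ test functions, define
\begin{equation}\label{U}
U_{ab}(\vartheta,\tau)=\ave\,(y_t-y_s)\,a_tb_s\,K\{u_t(\vartheta)-u_s(\vartheta)\},\qquad Z_{ab,t}=a_tf_b(u_t)-b_tf_a(u_t).
\end{equation}
Stack these into vectors $U(\vartheta,\tau)$ and $Z_t$. We shall see that $U$ behaves like a moment function with the unknown instrument $Z_t$, which satisfies $\E[Z_t\mid u_t]=0$. Put
\begin{gather*}
D=\E[Z_tG_t^T],\qquad\Sigma=\E[\sigma_t^2Z_tZ_t^T],\qquad\Lambda=(\Sigma+I/\ell)^{-1},\\
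G_t^*=\sigma_t^{-2}\Big(G_t-\frac{\E[\sigma_t^{-2}G_t\mid u_t]}{\E[\sigma_t^{-2}\mid u_t]}\Big),\qquad\cI=\E[\sigma_t^2G_t^*G_t^{*T}].
\end{gather*}
Here $x_tG_t^*$ is the efficient score of the conditional mean model (Ma and Zhu, 2014; Luo et al., 2014), and we call an estimator \emph{efficient} if its influence function is $\cI^{-1}x_tG_t^*$. With independent Gaussian errors, $\cI$ is the Fisher information for $\theta$ after the scores for $g$ have been projected out.

\begin{Prop}\label{pr:info}
Under (A1)--(A3), $\cI$ is positive definite, $\E[\sigma_t^2|D^T\Lambda Z_t-G_t^*|^2]\to0$, and $D^T\Lambda D\to\cI$. In particular, $D$ has full column rank for large $N$.
\end{Prop}

\subsection{Application to the Central Variance Subspace}

Suppose that we observe $x_t=\{g_2(\Gamma^T\mathbf X_{t-1})\}^{1/2}\varepsilon_t$, where $\mathbf X_{t-1}=(x_{t-1}^2,\dots,x_{t-p}^2)^T$. Let $\varepsilon_t$ be independent of the past, with density $\phi\in C^\beta$, $\E\varepsilon_t^2=1$ and $\E\varepsilon_t^{12}<\infty$. Let $g_2$ be bounded away from zero and obey the bounds on $g$ in (A1). Then $x_t^2$ follows model \eqref{model} with conditional density
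\[
Q(y,u)=\frac{1}{g_2(u)}\,\phi_2\Big(\frac{y}{g_2(u)}\Big),\qquad\phi_2(v)=\frac{\phi(\sqrt v)+\phi(-\sqrt v)}{2\sqrt v}.
\]
This satisfies (A1) with $\cO=(0,\infty)$ and $q=0$, as well as the moment conditions in (A2). Under the mixing condition and (A3), our estimator and its upper bounds therefore apply to the TS-CVS, which is the column space of $\Gamma$.

\subsection{The Candidate Matrix and Its Refinement}

The starting value comes from a candidate matrix, as in Zhu and Zeng (2006) and Samadi and De Alwis (2023). Weighting by the density removes the need for a score function. Let $\varphi_h$ be the $\mathcal N(0,h^2I_p)$ density with $h=N^{-1/(2p+4)}$, and define
\[
\psi_{ab}=\int\rho_a\rho_b\,\nabla m,\qquad\widehat\psi_{ab}=-\ave\,(y_t-y_s)\,a_tb_s\,\nabla\varphi_h(\Y_{t-1}-\Y_{s-1}).
\]
Put $M=\sum_{a,b}\psi_{ab}\psi_{ab}^T$ and $\widehat M=\sum_{a,b}\widehat\psi_{ab}\widehat\psi_{ab}^T$.

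\begin{Prop}\label{pr:pilot}
Under (A1)--(A3), the column space of $M$ equals $\cS$ for large $N$, and $\widehat M-M=\Op(N^{-1/(2p+4)})$.
\end{Prop}

Let $\bar d$ be a known number with $d_*\le\bar d\le d$, and set
\begin{equation}\label{r}
r=\min\Big\{\frac{4\beta}{4\beta+\bar d},\,\frac23\Big\},\qquad\delta=N^{-r/(4p+8)}.
\end{equation}
Let $[\vartheta]_i$ denote rounding to the grid of mesh $\delta_i=\max\{\delta^i,N^{-1/2}\}$. The subscript of each iterate below records its accuracy $\delta_i$. Let $\eta(\widehat\theta_3)$ span the $d$ leading eigenvectors of $\widehat M$, and put $\widetilde\theta=[\widehat\theta_3]_3$.

We estimate $D$ by finite differences: for each coordinate vector $e$,
\[
\widehat De=\delta^{-2}\{U(\widetilde\theta,\delta^3)-U(\widetilde\theta+\delta^2e,\delta^3)\}.
\]
Let $\Phi_{ts}$ be the summand of $U(\widetilde\theta,\delta^3)$, and put $\widehat\Phi_t=N^{-1}\sum_{s:|s-t|>\ell^2}(\Phi_{ts}+\Phi_{st})$. Define
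\[
\widehat\Sigma=\frac1N\sum_{t=1}^N\widehat\Phi_t\widehat\Phi_t^T,\qquad\widehat\Lambda=(\widehat\Sigma+I/\ell)^{-1},\qquad\widehat A=(\widehat D^T\widehat\Lambda\widehat D)^{-1}\widehat D^T\widehat\Lambda.
\]
The estimator is $\widehat\theta=\widehat\theta_{4p+8}$, where
\begin{equation}\label{iter}
\widehat\theta_{i+1}=[\widehat\theta_i]_i+\widehat A\,U\big([\widehat\theta_i]_i,\delta^{i+1}\big),\qquad i=3,\dots,4p+7.
\end{equation}
If a required inverse does not exist, we set $\widehat\theta=0$.

\section{Asymptotic Properties of the Estimator}

The analysis uses Hoeffding's decomposition for dependent data, in the manner of Yoshihara (1976). Write $X_t=(y_t,\bY_{t-1})$, and let $X,X'$ be independent copies of $X_t$. Let $\mathcal E$ be the event that all $\bar p$ lags lie in $\cO_{2\ell+2}$; our test functions vanish outside it.

\begin{lem}\label{lem:U}
Assume (A1) and (A2), and let $|\Phi(X,X')|\le N^C(1+y^21_{\mathcal E}+y'^21_{\mathcal E'})$. Put $\mu=\E\Phi(X,X')$, $\|\Phi\|^2=\E\Phi(X,X')^2$ and $\Phi^{(1)}(x)=\E[\Phi(x,X)+\Phi(X,x)]$. Then, in $L^2$ norm,
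\begin{itemize}
\item[(a)] $\big\|\ave\Phi(X_t,X_s)-\mu-N^{-1}\sum_t\{\Phi^{(1)}(X_t)-2\mu\}\big\|\lesssim(1+\|\Phi\|)/N$;
\item[(b)] $\big\|N^{-1}\sum_tF(X_t)-\E F(X)\big\|\lesssim N^{-1/2}\|F\|+1/N$ whenever $|F|\le N^C(1+y^21_{\mathcal E})$;
\item[(c)] $\big\|N^{-1}\sum_{s:|s-t|>\ell^2}\{\Phi(X_t,X_s)+\Phi(X_s,X_t)\}-\Phi^{(1)}(X_t)\big\|\lesssim(1+\|\Phi\|)N^{-1/2}$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:exp}
Assume (A1) and (A2). If $N^{-r}\le\tau\le1$ and $|\vartheta-\theta|\le\tau^{1/2}$, then
\[
\Big\|U(\vartheta,\tau)+D(\vartheta-\theta)-\frac1N\sum_{t=1}^Nx_tZ_t\Big\|\lesssim\tau+N^{-1/2}\tau^{1/(2p+1)}.
\]
\end{lem}

\subsection{Rates of Convergence and Efficiency}

For uniform statements, let $\Theta\subset\cG$ be a closed ball of positive radius. Let $\mathcal P(\Theta,C_0)$ consist of the processes with $\theta\in\Theta$ that satisfy (A1)--(A3) with constant $C_0$ and the following identification condition: the $d$th eigenvalue of $M$ and the smallest singular value of $D$, both computed from the first $\lceil C_0\rceil$ test functions, are at least $1/C_0$. These two quantities cannot decrease when test functions are added. By Propositions \ref{pr:info} and \ref{pr:pilot}, every process that satisfies (A1)--(A3) with $\theta\in\Theta$ belongs to the class once $C_0$ is large.

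\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let $d_*\le\bar d\le d$.
\begin{itemize}
\item[(a)] If $\bar d<4\beta$, then $\widehat D^T\widehat\Lambda\widehat D\to\cI$ in probability, and
\[
\sqrt N(\widehat\theta-\theta)=\cI^{-1}\frac1{\sqrt N}\sum_{t=1}^Nx_tG_t^*+o_p(1)\ \overset{\mathcal D}\longrightarrow\ \mathcal N(0,\cI^{-1}).
\]
\item[(b)] If $\bar d\ge4\beta$, then $\widehat\theta-\theta=\Op(N^{-4\beta/(4\beta+\bar d)})$.
\item[(c)] The rate $O_p(N^{-1/2})$ in (a) and the rate in (b) hold uniformly over $\mathcal P(\Theta,C_0)$.
\end{itemize}
\end{theorem}
Parts (a) and (b) hold at every subspace, whether or not $\theta\in\cG$.

\subsection{Minimax Lower Bounds}

Say that $N^{-r_0}$ is a \emph{lower bound} over a class if, for some $c>0$,
\[
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_P\ P\big(|\check\theta-\theta|\ge cN^{-r_0}\big)\ge1/4,
\]
where $\check\theta$ ranges over all estimators.

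\begin{theorem}\label{th:low}
Let $\cO=\R$, fix $\Theta$, and let $C_0$ be large enough.
\begin{itemize}
\item[(a)] $N^{-1/2}$ is a lower bound over $\mathcal P(\Theta,C_0)$. If $2d-p\ge4\beta$, so is $N^{-4\beta/(4\beta+2d-p)}$.
\item[(b)] Suppose instead that the data are $N$ independent pairs $(\Y,y)$ with $\E[y\mid\Y]=g(\eta(\theta)^T\Y)$ and $\theta\in\Theta$. If $d\ge4\beta$, then $N^{-4\beta/(4\beta+d)}$ is a lower bound for every $p>d$. This holds even if $g$ and the joint density are bounded in $C^\beta$ and are uniformly close to those of a suitable fixed smooth model satisfying (A3).
\end{itemize}
\end{theorem}
Part (b) adapts the construction of Robins et al.\ (2009) and is included for comparison. Proposition \ref{pr:gen} and Theorems \ref{th:main} and \ref{th:low} immediately give the dependence on the lag order.

\begin{cor}\label{cor}
In the setting of Theorem \ref{th:low}, the following hold over $\mathcal P(\Theta,C_0)$.
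\begin{itemize}
\item[(a)] If $p+2>d(d+1)(q+1)/(2\beta)$, the minimax rate is $N^{-1/2}$, and it is attained by an efficient estimator.
\item[(b)] Let $q=0$, and suppose that $p\le4d/3$ or $d<6\beta$. If $p>2d-4\beta$, the conclusion of (a) holds. Otherwise the minimax rate is $N^{-4\beta/(4\beta+2d-p)}$, up to a power of $\log N$.
\end{itemize}
\end{cor}

\section{Algorithm to Estimate the TS-CMS}

Given $p$, $q$ and $\beta$, the procedure has five steps.
\begin{enumerate}
\item Compute $\widehat M$, and let $d$ be the number of its eigenvalues above $1/\ell$.
\item Form the matrix of its $d$ leading eigenvectors. Take as $\Y_{t-1}^{(1)}$ the $d$ lags whose rows have the largest absolute determinant, and read off $\widehat\theta_3$.
\item Choose $\bar d$. The value $\bar d=d$ is always valid, and the bounds of Proposition \ref{pr:gen} are valid on $\cG$.
\item Compute $\widehat A$ and carry out the $4p+5$ linear updates \eqref{iter}.
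\item Return the column space of $\eta(\widehat\theta)$. If $\bar d<4\beta$, estimate the covariance of $\widehat\theta$ by $(N\widehat D^T\widehat\Lambda\widehat D)^{-1}$.
\end{enumerate}
By Proposition \ref{pr:pilot}, Steps 1 and 2 select the true dimension and a valid set of lags with probability tending to one. There are finitely many such sets, so the selection does not affect the rates.

\section{Examples}

\begin{exmp}
(Nonlinear mean) Let the errors in \eqref{model} be independent $\mathcal N(0,\sigma^2)$ variables, and let $g$ have a finite $C^\beta$ norm on $\R^d$ and no redundant index.
\end{exmp}
The chain satisfies Doeblin's condition, and (A1)--(A3) hold with $q=0$. Table \ref{tab} lists the minimax exponents that Corollary \ref{cor} gives for the classes $\mathcal P(\Theta,C_0)$ containing such models. For instance, five Lipschitz indices cannot be estimated at the root-$N$ rate in regression, while seven lags suffice for efficiency in an autoregression with $\theta\in\cG$.

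\begin{table}[ht]
\centering
\caption{Exponents of $1/N$ in the estimation error, for $q=0$ and $\theta\in\cG$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|l|c|}
\hline
$\beta$&$d$&Regression&Autoregression, short lags&Efficient for\\\hline
1&5&$\le4/9$&$1/2$ at $p=6$ (up to logarithms)&$p\ge7$\\
2&11&$\le8/19$&$8/18$ at $p=12$, \ $8/17$ at $p=13$&$p\ge15$\\
1&20&$\le4/24$&$4/23$ at $p=21$, \ $4/18$ at $p=26$&$p\ge209$\\\hline
\end{tabular}
\end{table}

\begin{exmp}
(Nonlinear mean and variance) As in Samadi and De Alwis (2023), let $x_t=\{g_2(\Gamma^T(x_{t-1}^2,\dots,x_{t-q}^2)^T)\}^{1/2}\varepsilon_t$ in \eqref{model}, with $g$ as in (A1), and with $g_2$ and the centered variables $\varepsilon_t$ as in Section 3.2.
\end{exmp}
Since $x_{t-i}=y_{t-i}-g(u_{t-i})$, condition (A1) holds with this $q$. Under (A2) and (A3), the TS-CMS is estimated efficiently on $\cG$ whenever $p+2>d(d+1)(q+1)/(2\beta)$. Neither $g_2$ nor $\Gamma$ has to be estimated.

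\section{Conclusion and Discussion}

The rate at which a central subspace can be estimated from a time series depends on how the subspace meets its time shifts. For generic subspaces and long lags this removes the smoothness requirement that is unavoidable in regression, and for short lags we have found the exact minimax exponent.

The results have three limitations. First, when $d\ge6\beta$ and $p$ lies between $4d/3$ and about $d^2/(2\beta)$, our upper and lower bounds need not agree, and we do not claim that the order $d^2$ is necessary. Second, the gain concerns the exponent for fixed $p$. The constants and logarithmic factors grow with $p$, and we have not studied finite-sample performance. Third, the TS-CVS is covered for observed innovations, but not for residuals from a nonparametric mean.

\section*{Appendix: Proofs}

\pf{Proposition \ref{pr:gen}}
Let $\cG$ be the set where all the matrices $B_J$ and $(\eta,B_J)$ have their maximal rank. Its complement is a proper algebraic set, and
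\[
\dim(\cS\cap\cV_J)=d+\textup{rank}\,B_J-\textup{rank}(\eta,B_J)
\]
is constant on $\cG$. This dimension depends on $\eta$ only through $\cS$, so it suffices to bound it for almost every $\eta\in\R^{p\times d}$.

(a) The matrix $B_J$ involves at most $k=|J|(q+1)$ shifts. Suppose that $0\ne\eta\omega\in\cV_J$, and scale so that $\omega_l=1$ for some $l$. Identify $v\in\R^{2p}$ with the polynomial $\sum_iv_iz^{i-1}$, and reduce modulo $z^p$. The relation becomes
\[
\sum_{i=1}^dc_i(z)\eta_i(z)\equiv c_0(z)\pmod{z^p},\qquad c_l(0)=1,
\]
where $c_0,\dots,c_d$ have at most $d-1+k(d+1)$ free coefficients in total. The polynomial $c_l$ is invertible modulo $z^p$. Given the other columns, $\eta_l\in\R^p$ is therefore a polynomial function of these coefficients. If $(k+1)(d+1)\le p+1$, there are fewer than $p$ of them, so such $\eta$ form a null set. Hence on $\cG$ the condition $\cS\cap\cV_J\ne\{0\}$ forces
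\[
(1+|J|)(q+1)\ge k+1\ge(p+2)/(d+1),
\]
which gives (a).

(b) The spaces $\cS$ and $\cV_{\{1\}}$ have dimensions $d$ and $d+1$ and lie in $\R^{p+1}$, so $d_*\ge2d-p$. Sets with $|J|\ge2$ contribute at most $2d/3$, and sets $J=\{j\}$ with $j>p$ contribute zero.

For $j\le p$, the rank of $B_j$ is always $d+1$, so the generic intersection is no larger than that of any one subspace. Put $k=\min\{p-d,\lceil d/3\rceil\}$. For $\cS=\textup{span}\{e_i:i\in A\}$, the intersection has dimension $\#\{i\in A:i-j\in A\cup\{0\}\}$. If $j>k$, take $A=\{1,\dots,d\}$; then $1,\dots,k$ are not counted. If $j\le k$, choose $A'\subset\{1,\dots,d\}$ of size $k$ and disjoint from $A'+j$. This is possible because alternate blocks of length $j$ contain at least $\lceil d/2\rceil$ points. With $A=\{1,\dots,d+k\}\setminus A'$, the $k$ elements of $A'+j\subset A$ are not counted. In both cases the dimension is at most $d-k\le\max\{2d-p,2d/3\}$.\done

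\pf{Theorem \ref{th:freq}}
(a) Condition on $\cF_{t-2p-1}$, and let $z$ be the vector of the last $2p$ lags. Its conditional density is the product of the transition densities at times $t-1,\dots,t-2p$. The argument of the $j$th is $B_j^Tz+c_j$, where $c_j$ depends on the remaining coordinates of $\bY_{t-1}$. The first coordinate of this argument is $z_j$.

Let $F_j$ be $Q$ multiplied by the $j$th factor of $a$, and by smooth cutoffs in its other arguments that equal one whenever $a_t\ne0$. By (A1), $F_j$ is regular. The conditional density multiplied by $a_t$ equals
\begin{equation}\label{prod}
a^\circ\prod_{j=1}^{2p}F_j(B_j^Tz+c_j),
\end{equation}
where $a^\circ$ collects the remaining factors of $a$, so $|a^\circ|\le1$. This is a regular function of $z$, uniformly in the past. Integration shows that $\rho_a$ and $\rho_{ma}=m\rho_a$ are regular. The formula $f_a^\vartheta(u)=\int\rho_a(u-\vartheta^Tv,v)\,dv$, and its analogue for $ma$, give the rest of (a). Applying the same argument to a product of larger cutoffs shows also that
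\begin{equation}\label{dens}
\text{the measure }P(u_t(\vartheta)\in\cdot\,,\ \mathcal E)\text{ has density }\lesssim1.
\end{equation}

(b) Each $B_j$ has $e_j$ as a column, so any vector $v\in\R^{2p}$ equals $\sum_jB_j(\vartheta)\zeta_j$ with $|\zeta_j|\le|v|$. Taking all $n_j$ equal and as large as possible gives the ball.

Now fix an admissible $\n$; there are $\lesssim1$ of them. Since $|\n|\ge n_0$,
\begin{equation}\label{align}
2^{n_0}|\vartheta-\theta|\le\tau^{-1/(2\beta)}\tau^{1/2}\le1.
\end{equation}
Any $\omega$ in the piece of $\Omega$ indexed by $\n$ has $|\omega|\le C\ell2^{n_0}$. By \eqref{align}, it satisfies $\eta\omega=\sum_jB_j\zeta_j+O(\ell)$ with $|\zeta_j|\le\ell2^{n_j}$. For $s\ge1$ put
\[
J_s=\{j:n_j\ge s\},\qquad T_s=\{\omega\in\R^d:\eta\omega\in\cV_{J_s}\},
\]
and put $T_0=\R^d$. These subspaces decrease to $T_{n_0+1}=\{0\}$. The distance from $\eta\omega$ to $\cV_{J_s}$ is $\lesssim2^s$, and hence so is the distance from $\omega$ to $T_s$. The component of $\omega$ in $T_s\cap T_{s+1}^\perp$ is therefore $\lesssim2^s$ for every $s\ge0$. The volume of the piece is
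\[
\lesssim\prod_{s\ge0}2^{s(\dim T_s-\dim T_{s+1})}=2^{\sum_{s=1}^{n_0}\dim T_s}.
\]
By Definition \ref{def:dstar},
\[
\sum_{s=1}^{n_0}\dim T_s\le\frac{d_*}2\sum_{s=1}^{n_0}(1+|J_s|)=\frac{d_*}2(n_0+|\n|).
\]
Admissibility now gives the volume bound.

(c) Take a Schwartz kernel whose Fourier transform equals one on $|\zeta|\le1/2$ and vanishes for $|\zeta|\ge1$. Convolving a regular function $F$ with its dyadic dilates and taking differences gives the Littlewood--Paley decomposition
\begin{equation}\label{LP}
F=\sum_{n\ge0}F^{(n)},\qquad\textup{supp}\,\widehat{F^{(n)}}\subset\{|\zeta|\le2^n\},\qquad|F^{(n)}(v)|\lesssim2^{-\beta n}(1+|v|)^{-d-1}.
\end{equation}
The last bound follows from Taylor's formula and vanishing moments within twice the support radius, and from the decay of the kernel outside it.

Insert \eqref{LP} into each factor of \eqref{prod}. The term indexed by $\n$ is $\lesssim2^{-\beta|\n|}\prod_j(1+|z_j|)^{-2}$, and its Fourier transform is supported in $\{\sum_jB_j\zeta_j:|\zeta_j|\le2^{n_j}\}$. Push it forward under $z\mapsto\eta(\vartheta)^Tz$ and average over the past. This gives $f_a^\vartheta=\sum_\n f_\n$. The $L^1$ and $L^\infty$ norms of $f_\n$, and hence its $L^2$ norm, are $\lesssim2^{-\beta|\n|}$. Moreover, $\widehat{f_\n}(\omega)=0$ unless
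\begin{equation}\label{rel}
\eta(\vartheta)\omega=\sum_jB_j\zeta_j\quad\text{for some }|\zeta_j|\le2^{n_j}.
\end{equation}
Let $\mathcal R_0$ be the unit ball and $\mathcal R_k=\{2^{k-1}<|\omega|\le2^k\}$. By \eqref{LP}, the $L^2$ norm of $\widehat H$ on $\mathcal R_k$ is $\lesssim2^{-\beta k}$.

We claim that if $2^{-\beta(k+|\n|)}\ge\tau$, then every $\omega\in\mathcal R_k$ that satisfies \eqref{rel} lies in $\Omega$. Let $J=\{j:n_j>k\}$. By \eqref{rel}, the vector $\sum_{j\in J}B_j\zeta_j$ has norm at most $C2^k$. Replace $(\zeta_j)_{j\in J}$ by the coefficients of least norm that represent this vector. Then $|\zeta_j|\le C2^{n_j'}$ for all $j$, where $n_j'=\min\{n_j,k\}$. The vector $\n'$ is admissible because $n_0'+|\n'|\le k+|\n|$. By \eqref{align}, replacing $B_j$ by $B_j(\vartheta)$ changes the sum by $O(1)$, which the columns $e_j$ absorb. Since $\ell\to\infty$, the claim follows.

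By the claim and the Cauchy--Schwarz inequality, the integral in (c) is $\lesssim\sum2^{-\beta(k+|\n|)}$, where the sum runs over the terms smaller than $\tau$. There are at most $(1+s)^{2p}$ terms with $k+|\n|=s$, so the sum is $\lesssim\tau$.

The constants in this proof depend on $\theta$ only through $|\theta|$ and the least nonzero singular values of $B_J$ and of $P_{\cV_J^\perp}\eta$, where $P$ denotes orthogonal projection. These are continuous on $\cG$, so the constants are uniform on $\Theta$.\done

\pf{Proposition \ref{pr:info}}
We drop the index $t$. The uniqueness theorem for Fourier transforms shows that the test functions are \emph{total}: if a function $\zeta$ of $\bY$ is integrable on each $\cO_R^{\bar p}$ and $\E[a\zeta]=0$ for every test function $a$, then $\zeta=0$ almost surely.

If $\textup{vec}(\Delta)^TG^*=0$, then $V^T\Delta\nabla g(u)$ is a function of $u$. Since $V$ has a conditional density given $u$, this forces $\Delta\nabla g(u)=0$ almost surely, and $\Delta=0$ by (A3). Thus $\cI$ is positive definite.

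By (A1), $\sigma^2$ is a function of $\bY$. Let $\mathcal H$ be the Hilbert space of functions of $\bY$ with squared norm $\E[\sigma^2\zeta^2]$. Suppose that $\zeta\in\mathcal H$ is orthogonal to $Z_{ab}$ for all test functions $a,b$, and put $\zeta'=\sigma^2\zeta$. Since $\E[\zeta'bf_a(u)]=\int f_{\zeta'b}f_a=\E[af_{\zeta'b}(u)]$, we have
\[
0=\E[\zeta'Z_{ab}]=\E\big[a\{\zeta'f_b(u)-f_{\zeta'b}(u)\}\big].
\]
By totality, $\zeta'f_b(u)=f_{\zeta'b}(u)$. As $b$ runs through the products of cutoffs, the events $\{f_b(u)>0\}$ cover the sample space up to a null set. Hence $\zeta'$ is a function of $u$. Since $\E[G^*\mid u]=0$, we get $\E[\sigma^2\zeta G^*]=\E[\zeta'G^*]=0$. Each coordinate of $G^*$ therefore lies in the closed span of the $Z_{ab}$.

Since $\E[Z\mid u]=0$, we have $D=\E[\sigma^2ZG^{*T}]$. The $j$th coordinate of $D^T\Lambda Z$ is thus $c^TZ$, where $c$ minimizes $\|G_j^*-c^TZ\|_{\mathcal H}^2+|c|^2/\ell$. Comparison with a fixed finite combination that approximates $G_j^*$ shows that the minimum tends to zero. Finally, $D^T\Lambda D=\E[\sigma^2(D^T\Lambda Z)G^{*T}]\to\cI$.\done

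\pf{Lemma \ref{lem:U}}
Consider at most four time indices, one of which is more than $\ell^2$ away from the others. By (A2), replacing that $X_t$ by an independent copy changes the joint law by at most $Ce^{-\ell^2/C_0}$ in total variation. The envelope of $\Phi$ has third moment at most $N^C$ under any coupling. By H\"older's inequality, the replacement changes the expectation of a product of two functions with this envelope by less than any power of $1/N$. We call such errors negligible.

In (b), covariances at distance more than $\ell^2$ are negligible, and each of the other $O(N\ell^2)$ is at most $\|F\|^2$. In (c), subtract $\Phi^{(1)}(X_t)$ from each summand and argue in the same way. The omitted values of $s$ contribute $O(\ell^2\|\Phi\|/N)$.

For (a), write $\Phi(x,x')=\mu+\Phi_1(x)+\Phi_2(x')+\Phi_0(x,x')$, where $\Phi_1,\Phi_2$ are centered and $\Phi_0$ is centered in each argument. Then $\Phi_1+\Phi_2=\Phi^{(1)}-2\mu$. Each index has weight $1/N+O(\ell^2/N^2)$ in the average, which gives the linear term with error $O(\ell^2\|\Phi\|/N)$. The expectation $\E[\Phi_0(X_t,X_s)\Phi_0(X_{t'},X_{s'})]$ is negligible unless both $t'$ and $s'$ are within $\ell^2$ of $\{t,s\}$. There are $O(N^2\ell^4)$ such quadruples. By the Cauchy--Schwarz inequality, each contributes at most $\|\Phi\|^2$ plus a negligible error.\done

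\pf{Proposition \ref{pr:pilot}}
Since $\nabla m=\eta\nabla g$, every $\psi_{ab}$ lies in $\cS$. Suppose that $v^T\psi_{ab}=\E[a\,\rho_b(\Y)\,v^T\nabla m(\Y)]$ vanishes for all test functions $a,b$. Totality gives $\rho_b(\Y)v^T\nabla m(\Y)=0$ almost surely. Taking products of cutoffs for $b$ yields $v^T\nabla m(\Y)=0$, so $v\perp\cS$ by (A3). Hence finitely many $\psi_{ab}$ span $\cS$.

Writing a difference of values of $m$ as a line integral, the summand of $\widehat\psi_{ab}$ has mean
\[
\int zz^T\varphi_1(z)\int_0^1\!\int\nabla m(y)\,\rho_a(y+shz)\,\rho_b(y-(1-s)hz)\,dy\,ds\,dz
\]
under independence. By Theorem \ref{th:freq}(a), this differs from $\psi_{ab}$ by $\lesssim h$. The summand has $L^2$ norm $\lesssim h^{-p-1}$. By Lemma \ref{lem:U}(a) and (b), the random error is $\lesssim N^{-1/2}h^{-p-1}=h$. Summing over the $\ell^2$ pairs completes the proof.\done

\pf{Lemma \ref{lem:exp}}
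Fix $(a,b)$, let $\Phi$ be the summand in \eqref{U}, and put $\Delta=\vartheta-\theta$. We treat the three terms of Lemma \ref{lem:U}(a) in turn.

The mean is $\mu=\langle K*f_{ma}^\vartheta,f_b^\vartheta\rangle-\langle K*f_{mb}^\vartheta,f_a^\vartheta\rangle$. By Plancherel's formula and Theorem \ref{th:freq}(c), deleting $K*$ changes it by $\lesssim\tau$. What remains is $\E[g(u)Z^\vartheta]$, where $Z^\vartheta=af_b^\vartheta(u(\vartheta))-bf_a^\vartheta(u(\vartheta))$. Since $\E[Z^\vartheta\mid u(\vartheta)]=0$, this equals
\[
\E\big[\{g(u)-g(u+\Delta^TV)\}Z^\vartheta\big].
\]
By Theorem \ref{th:freq}(a), replacing $Z^\vartheta$ by $Z_{ab}$ costs $\lesssim|\Delta|^2$. In the coordinates $(u,v)$, the function $\varrho=\rho_af_b-\rho_bf_a$ is regular. The gradient of $\Delta\mapsto\E[g(u+\Delta^TV)Z_{ab}]$ is
\[
\iint v\,\nabla g(u)^T\varrho(u-\Delta^Tv,v)\,du\,dv,
\]
which is Lipschitz in $\Delta$ with constant $\lesssim1$. As $|\Delta|^2\le\tau$, we conclude that $|\mu+\E[Z_{ab}G^T]\Delta|\lesssim\tau$.

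The first projection is
\[
\Phi^{(1)}=a\,\{y\,K*f_b^\vartheta-K*f_{mb}^\vartheta\}(u(\vartheta))-b\,\{y\,K*f_a^\vartheta-K*f_{ma}^\vartheta\}(u(\vartheta)).
\]
The ball in Theorem \ref{th:freq}(b) and \eqref{LP} give $\|K*H-H\|_2\lesssim\tau^{1/(2p+1)}$ for regular $H$. Use this and \eqref{dens} to delete $K*$, and then replace $\vartheta$ by $\theta$ at a cost $\lesssim\tau^{1/2}$. Since $f_{ma}=gf_a$, we obtain
\begin{equation}\label{proj}
\|\Phi^{(1)}(X_t)-x_tZ_{ab,t}\|\lesssim\tau^{1/(2p+1)}.
\end{equation}
This difference has mean $2\mu$. By Lemma \ref{lem:U}(b), its centered average is $\lesssim N^{-1/2}\tau^{1/(2p+1)}+1/N$.

Finally, \eqref{dens} gives $\|\Phi\|^2\lesssim\int K^2\lesssim\tau^{-d_*/(2\beta)}$. The remainder in Lemma \ref{lem:U}(a) is therefore $\lesssim N^{-1}\tau^{-d_*/(4\beta)}$, which is at most $\tau$ by \eqref{r}.\done

\pf{Theorem \ref{th:main}}
Below, $c>0$ is a small constant. If $\widehat\theta_i-\theta=\Op(\delta_i)$, then with probability tending to one $[\widehat\theta_i]_i$ lies in a nonrandom set of $\lesssim1$ grid points. By Markov's inequality and a union bound, Lemmas \ref{lem:U} and \ref{lem:exp} then hold at this random point as $\Op$ bounds.

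Since $r\le2/3$, we have $\delta^3\ge N^{-1/(2p+4)}$. The $d$th eigenvalue of $M$ is bounded away from zero. Proposition \ref{pr:pilot} and the usual perturbation bound for eigenspaces thus give $\widehat\theta_3-\theta=\Op(\delta^3)$. Lemma \ref{lem:exp} with $\tau=\delta^3$ applies at $\widetilde\theta$ and at $\widetilde\theta+\delta^2e$, and yields $\widehat D-D=\Op(\delta)$.

At this accuracy $\|\Phi\|\lesssim\delta^{-3d/4}\le N^{1/8}$. By Lemma \ref{lem:U}(c) and \eqref{proj},
\[
\frac1N\sum_t|\widehat\Phi_t-x_tZ_t|^2=\Op(N^{-c}).
\]
Lemma \ref{lem:U}(b), applied to $x_t^2Z_tZ_t^T$, then gives $\widehat\Sigma-\Sigma=\Op(N^{-c})$. The norms of $D$, $\Lambda$ and $\Lambda^{-1}$ are $\lesssim1$, and the least singular value of $D$ is bounded away from zero. With $A=(D^T\Lambda D)^{-1}D^T\Lambda$, it follows that $|A|\lesssim1$ and
\[
\widehat A-A=\Op(N^{-c}),\qquad\widehat D^T\widehat\Lambda\widehat D-D^T\Lambda D=\Op(N^{-c}),\qquad I-\widehat AD=\widehat A(\widehat D-D)=\Op(\delta).
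\]

Put $T_N=N^{-1}\sum_tx_tZ_t$. This is an average of martingale differences, so $T_N=\Op(N^{-1/2})$. Suppose that $\widehat\theta_i-\theta=\Op(\delta_i)$ for some $3\le i\le4p+7$. Both $\delta^i$ and $N^{-1/2}$ are polynomially smaller than $\delta^{(i+1)/2}$, so Lemma \ref{lem:exp} applies with $\tau=\delta^{i+1}$. It gives
\begin{align*}
\widehat\theta_{i+1}-\theta&=(I-\widehat AD)([\widehat\theta_i]_i-\theta)+\widehat AT_N+\Op(\delta^{i+1}+N^{-1/2-c})\\
&=AT_N+\Op(\delta^{i+1}+N^{-1/2-c}).
\end{align*}
In particular, $\widehat\theta_{i+1}-\theta=\Op(\delta_{i+1})$. By induction,
\begin{equation}\label{final}
\widehat\theta-\theta=AT_N+\Op(N^{-r}+N^{-1/2-c}).
\end{equation}
This proves (b).

If $\bar d<4\beta$, then $r>1/2$ and the remainder is $o_p(N^{-1/2})$. By Proposition \ref{pr:info} and the orthogonality of martingale differences,
\[
\E\Big|\sqrt NAT_N-\cI^{-1}N^{-1/2}\sum_tx_tG_t^*\Big|^2=\E\big[\sigma_t^2|AZ_t-\cI^{-1}G_t^*|^2\big]\to0.
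\]
Stationary ergodic martingale differences with finite variance obey the central limit theorem (Billingsley, 1961). This proves (a).

All bounds leading to \eqref{final} are uniform over $\mathcal P(\Theta,C_0)$. It remains to bound the covariance $A\Sigma A^T$ of $\sqrt NAT_N$ without a logarithmic factor. As $\Lambda\Sigma\Lambda\preceq\Lambda$, it is at most $(D^T\Lambda D)^{-1}$. Let $D_0,\Sigma_0$ be the blocks that belong to the first $\lceil C_0\rceil$ test functions. Restricting the supremum in $v^T\Lambda v=\sup_w(2w^Tv-w^T\Lambda^{-1}w)$ to these coordinates gives
\[
D^T\Lambda D\succeq D_0^T(\Sigma_0+I)^{-1}D_0\succeq cI
\]
uniformly over the class. This proves (c).\done

\pf{Theorem \ref{th:low}}
We use Le Cam's method: if a law with parameter $\theta_1$ is within total variation $1/2$ of a mixture of laws with parameter $\theta_0$, then every estimator errs by at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$ under one of these laws.

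\emph{Step 1: smooth hypotheses.} Take $\theta_0$ in the interior of $\Theta$ with $e_1\notin\cS$, and let $u_t=u_t(\theta_0)$. Let $\phi$ be a smooth even density that is positive exactly on $(-1,1)$. Let $\gamma$ be smooth and compactly supported, with $|\gamma|\le1/4$ and $\gamma(u)=c_0(u_1+\sum_{i\ge2}u_i^2)$ on a neighborhood of $\eta^T[-1,1]^p$, where $c_0>0$. For small $\alpha\ge0$, let $P_\alpha$ be the stationary process with transition density
\begin{equation}\label{Pa}
\phi(y_t)\big[1+y_t\{\gamma(u_t)+\alpha^2y_{t-1}\}\big].
\end{equation}
It arises from $P_0$ by adding $\alpha^2y_{t-1}/c_0$ to the first index. Since $e_1\notin\cS$, its parameter is at distance of exact order $\alpha^2$ from $\theta_0$. The process $P_0$ satisfies (A1)--(A3).

Every transition density used in this proof is bounded in $C^\beta$, is at least $\phi/2$, and is within $C\alpha\phi$ of that of $P_0$ on the state space. Doeblin's condition then gives uniform geometric mixing. It also shows that the stationary laws of $\bY_0$ are within $O(\alpha)$ of each other in total variation. We may therefore give all hypotheses the same initial law, at a cost $O(\alpha)$. As $\alpha\to0$, the densities $\rho_a$ converge uniformly, being equi-Lipschitz, and the gradients $\nabla m$ converge weakly. Hence $M$ and $D$, computed from finitely many test functions, converge to their values under $P_0$. So all hypotheses lie in $\mathcal P(\Theta,C_0)$ for large $C_0$ and small $\alpha$.

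The Kullback--Leibler divergence between $P_\alpha$ and $P_0$ is $O(N\alpha^4)$. This gives the lower bound $N^{-1/2}$.

\emph{Step 2: rough hypotheses.} Now let $\nu=2d-p\ge4\beta$. We may also assume that $\cS+L\cS=\R^{p+1}$. Indeed, this rank condition holds for almost every $\theta_0$, because it holds for a coordinate subspace whose indices include $1$ and $p$ and have gaps of at most two. Then $\cS\cap\textup{span}(e_1,L\cS)$ has dimension $\nu$, while $\cS\cap L\cS$ has dimension $\nu-1$. Choose an echelon basis $v_1,\dots,v_\nu$ of the former space, with leading entries equal to one at positions $1=j_1<\dots<j_\nu\le p$. Put $w_t=(v_i^T\Y_{t-1})_{i\le\nu}$. For some matrices $T,T'$,
\[
w_t=Tu_t,\qquad w_{t+1}=y_te_1+T'u_t.
\]
Thus both $w_t$ and $w_{t+1}$ are functions of $(y_t,u_t)$.

Put $h=c_1N^{-2/(4\beta+\nu)}$ with a small $c_1$, and $\alpha=h^\beta$. Then $Nh^\nu\le1$. Fix an integer $k_0>\beta+1$ such that $h^{k_0}\le N^{-2}$. Take smooth compactly supported functions $\chi,\widetilde\chi$ on $\R^\nu$ such that the integer translates of $\chi$ sum to one, $\widetilde\chi=1$ on the support of $\chi$, and $\int z_1^j\widetilde\chi(z)\,dz_1=0$ for $0\le j<k_0$. Tensor products with these properties exist. For independent uniform signs $\lambda_k$, $k\in\mathbb Z^\nu$, define
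\[
\xi(w)=\sum_k\lambda_k\chi(w/h-k),\qquad\widetilde\xi(w)=\sum_k\lambda_k\widetilde\chi(w/h-k).
\]
Then $\alpha\xi$ and $\alpha\widetilde\xi$ are bounded in $C^\beta$, and $\E_\lambda[\xi(w)\widetilde\xi(w)]=1$ for every $w$. Given $\lambda$, let the transition density be proportional to $\phi(y_t)\Pi_t\widetilde\Pi_t$, where
\[
\Pi_t=1+y_t\{\gamma(u_t)+\alpha\xi(w_t)\},\qquad\widetilde\Pi_t=1+\alpha y_t\widetilde\xi(w_{t+1}).
\]
This depends on the past only through $u_t$, so the parameter is $\theta_0$. By the vanishing moments, $\int\phi(y)y^j\widetilde\xi(ye_1+w)\,dy=O(h^{k_0})$ for $j=1,2$, and the derivatives of order $i$ in $w$ are $O(h^{k_0-i})$. The normalizing constant is therefore $1+O(N^{-2})$ and is bounded in $C^\beta$ as a function of $u_t$.

\emph{Step 3: the mixture imitates $P_\alpha$.} Let $\E_*$ average over $\lambda$ with weights proportional to $\prod_{1\le s<t}\Pi_s\widetilde\Pi_s$. Under the mixture, the conditional density of $y_t$ given the observed past is $\{1+O(1/N)\}\phi(y_t)\E_*[\Pi_t\widetilde\Pi_t]$.

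Call $\lambda_k$ active at $w$ if $w/h-k$ lies in the support of $\widetilde\chi$. A bounded number of signs is active at any point. Let $C_1$ be the diameter of that support, and put
\[
n_t=\#\{1\le s<t:|w_s-w_t|\le C_1h\}.
\]
Suppose that $t\ge2$ and $n_t=n_{t+1}=0$. The signs active at $w_{t+1}$ occur neither in the weights nor in $\Pi_t$, so $\widetilde\Pi_t$ averages to one. The signs active at $w_t$ enter the weights only through $\widetilde\Pi_{t-1}$, so $\E_*\xi(w_t)=\alpha y_{t-1}$. Therefore $\E_*[\Pi_t\widetilde\Pi_t]$ equals the square bracket in \eqref{Pa} exactly.

In general, a sign active at $w_t$ or $w_{t+1}$ occurs in at most $1+2n_t+2n_{t+1}$ factors of the weights. Flipping it multiplies each of these by $1+O(\alpha)$. Conditioning on the other signs gives $|\E_*\lambda_k|\le C\alpha(1+n_t+n_{t+1})$. Expanding $\Pi_t\widetilde\Pi_t$ and using the previous paragraph, we find that $\E_*[\Pi_t\widetilde\Pi_t]$ differs from the bracket in \eqref{Pa} by at most $C\alpha^2(n_t+n_{t+1}+1\{t=1\})$. Both are bounded away from zero. The chain rule, with each conditional divergence bounded by the chi-square distance, gives
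\begin{equation}\label{KL}
\textup{KL}(P_\alpha\,\|\,\text{mixture})\le C\alpha^4\sum_{t\le N+1}\E_\alpha n_t^2+o(1).
\end{equation}

For $s<t$, the $i$th coordinate of $w_t-w_s$ is $y_{t-j_i}$ plus a combination of earlier observations. The transition densities are bounded, so $|w_t-w_s|\le2C_1h$ has conditional probability $O(h^\nu)$ given $\cF_{t-p-1}$. If $s<s'\le t-p$ are both counted in $n_t$, then also $|w_s-w_{s'}|\le2C_1h$, which is an event in $\cF_{t-p-1}$. Such a pair thus has probability $O(h^{2\nu})$. The other $O(N)$ pairs, including those with $s=s'$, have probability $O(h^\nu)$ each. Hence
\[
\E_\alpha n_t^2\le C(Nh^\nu+N^2h^{2\nu})\le CNh^\nu.
\]
So \eqref{KL} is at most $CN^2h^{4\beta+\nu}+o(1)=Cc_1^{4\beta+\nu}+o(1)$. For small $c_1$, Pinsker's inequality makes the total variation less than $1/2$. The parameters are separated by a multiple of $\alpha^2=c_1^{2\beta}N^{-4\beta/(4\beta+\nu)}$, which proves (a).

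\emph{Step 4: independent pairs.} Repeat the construction with $\nu=d$ and $w_t=u_t$. Use the product of copies of $\phi$ as reference density for $(u_t,V_t,y_t)$, and let the formula for $\gamma$ hold near $[-1,1]^d$. The smooth hypothesis has relative density $1+y_t\{\gamma(u_t)+\alpha^2V_{t1}\}$, which adds $\alpha^2V_{t1}/c_0$ to the first index. The rough hypotheses have relative density $\Pi_t\widetilde\Pi_t$, now with $\widetilde\Pi_t=1+\alpha V_{t1}\widetilde\xi(u_t)$, and need no normalization. As in Step 3, the two predictive densities of the $t$th pair agree when $n_t=0$, and their relative difference is at most $C\alpha^2n_t$ otherwise. Since $\E n_t^2\le CNh^d$, the divergence is at most $CN^2h^{4\beta+d}$, and (b) follows.\done

\section*{References}
\rf Bickel P. J., and Ritov Y., (1988). Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates. \emph{Sankhy\=a A}. 50, 381--393.
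\rf Billingsley P., (1961). The Lindeberg--L\'evy Theorem for Martingales. \emph{Proceedings of the American Mathematical Society}. 12, 788--792.
\rf Carrasco M., and Florens J.-P., (2000). Generalization of GMM to a Continuum of Moment Conditions. \emph{Econometric Theory}. 16, 797--834.
\rf Christ M., Li X., Tao T., and Thiele C., (2005). On Multilinear Oscillatory Integrals, Nonsingular and Singular. \emph{Duke Mathematical Journal}. 130, 321--351.
\rf Cook R. D., and Li B., (2002). Dimension Reduction for Conditional Mean in Regression. \emph{Annals of Statistics}. 30, 455--474.
\rf Dalalyan A. S., Juditsky A., and Spokoiny V., (2008). A New Algorithm for Estimating the Effective Dimension-Reduction Subspace. \emph{Journal of Machine Learning Research}. 9, 1647--1678.
\rf D\~ung D., Temlyakov V., and Ullrich T., (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
\rf Fan J., and Yao Q., (2003). \emph{Nonlinear Time Series: Nonparametric and Parametric Methods}. Springer.
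\rf Honor\'e B. E., and Powell J. L., (2005). Pairwise Difference Estimators for Nonlinear Models. In: \emph{Identification and Inference for Econometric Models}. Cambridge University Press.
\rf Hristache M., Juditsky A., Polzehl J., and Spokoiny V., (2001). Structure Adaptive Approach for Dimension Reduction. \emph{Annals of Statistics}. 29, 1537--1566.
\rf Li K. C., (1991). Sliced Inverse Regression for Dimension Reduction. \emph{Journal of the American Statistical Association}. 86, 316--327.
\rf Luo W., Li B., and Yin X., (2014). On Efficient Dimension Reduction with Respect to a Statistical Functional of Interest. \emph{Annals of Statistics}. 42, 382--412.
\rf Ma Y., and Zhu L., (2014). On Estimation Efficiency of the Central Mean Subspace. \emph{Journal of the Royal Statistical Society, Series B}. 76, 885--901.
\rf Park J. H., and Samadi S. Y., (2014). Heteroscedastic Modelling via the Autoregressive Conditional Variance Subspace. \emph{Canadian Journal of Statistics}. 42, 423--435.
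\rf Park J. H., and Samadi S. Y., (2020). Dimension Reduction for the Conditional Mean and Variance Functions in Time Series. \emph{Scandinavian Journal of Statistics}. 47, 134--155.
\rf Park J. H., Sriram T. N., and Yin X., (2009). Central Mean Subspace in Time Series. \emph{Journal of Computational and Graphical Statistics}. 18, 717--730.
\rf Powell J. L., Stock J. H., and Stoker T. M., (1989). Semiparametric Estimation of Index Coefficients. \emph{Econometrica}. 57, 1403--1430.
\rf Robins J., Tchetgen Tchetgen E., Li L., and van der Vaart A., (2009). Semiparametric Minimax Rates. \emph{Electronic Journal of Statistics}. 3, 1305--1321.
\rf Samadi S. Y., and De Alwis T. P., (2023). Fourier Methods for Sufficient Dimension Reduction in Time Series. arXiv:2312.02110.
\rf Schick A., and Wefelmeyer W., (2007). Uniformly Root-$n$ Consistent Density Estimators for Weakly Dependent Invertible Linear Processes. \emph{Annals of Statistics}. 35, 815--843.
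\rf Tong H., (1990). \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.
\rf Xia Y., Tong H., Li W. K., and Zhu L. X., (2002). An Adaptive Estimation of Dimension Reduction Space. \emph{Journal of the Royal Statistical Society, Series B}. 64, 363--410.
\rf Xu J., Jia Y., Chen Y., and Chen X., (2026). Finite-Smoothing Efficiency and Inference in Single-Index Models. arXiv:2611.22384.
\rf Yoshihara K., (1976). Limiting Behavior of U-Statistics for Stationary, Absolutely Regular Processes. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}. 35, 237--252.
\rf Yuan G., Xu M., Kpotufe S., and Hsu D., (2023). Efficient Estimation of the Central Mean Subspace via Smoothed Gradient Outer Products. arXiv:2312.15469.
\rf Zhu Y., and Zeng P., (2006). Fourier Methods for Estimating the Central Subspace and the Central Mean Subspace in Regression. \emph{Journal of the American Statistical Association}. 101, 1638--1651.

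\end{document}
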